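# What Is Recovery Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the oracles of the recovering bandits problem earn under its Gaussian process prior, and give the answer as the number of arms $K$ grows. If the maximal delay $z_{\max}$ is at least a power of $K$, the optimal policy earns as much as the best of $\Theta(K\log K)$ ordinary Gaussian arms. If $z_{\max}\le \log K/\log\log K$, an arithmetic obstruction reduces this number to $\Theta(K)$. In both cases, the best constant arm loses only $o(1)$ per round. The lookahead oracles used to define regret can do much worse. In the worst case over polynomial $z_{\max}$, starting from rested arms, the instantaneous oracle earns a fraction $1/\sqrt2$ of the optimum and the $d$-step oracle earns $1-1/d+\Theta(1/d^2)$. We complement these results with full horizon regret bounds that are uniform in $z_{\max}$.

## 1 Introduction

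In the stochastic multi-armed bandit problem, a player who knows the reward distributions always plays the same arm. In the recovering bandits problem of Pike-Burke and Grünewälder [14], the expected reward of arm $j$ is a function $f_j(z)$ of the time $z$ since its last play, and each $f_j$ is drawn from a Gaussian process (GP). A recommender who knew these functions could show every item at a favorable moment, provided that two items never wanted the same moment.

The best such schedule is hard to compute. For this reason, [14] measure regret against oracles that optimize only the next $d$ rounds, and suggest taking $d$ to be twice the lengthscale of the kernel. They reject the best constant arm as too weak a benchmark. However, under a prior, each benchmark has an expected reward which can be calculated. How much is gained by exploiting recovery, and how much of that gain does a lookahead oracle collect?

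In this work, we answer both questions for large $K$. We say that a policy is *worth $x$ arms* if its expected reward per round is the upper $1/x$ quantile of a standard Gaussian. This is roughly the value of the best of $x$ ordinary arms. For squared exponential and Matérn kernels of any fixed lengthscale, we obtain the following.

| Oracle | Maximal delay | Worth |
|---|---|---|
| Full horizon | $z_{\max}\ge K^{a}$, $a>0$ | $\Theta(K\log K)$ |
| Full horizon | $z_{\max}\le\log K/\log\log K$ | $\Theta(K)$ |
| Best constant arm | any | $\Theta(K)$ |
| Instantaneous | $z_{\max}=K^a$, $0<a<1/2$ | $K^{1-a+o(1)}$ |
| $d$-step lookahead, $d$ fixed | $z_{\max}=K^a$, $0<a<2(d-1)/d^2$ | $K^{1-a+o(1)}$ |

Thus the rejected benchmark is nearly optimal, while a policy with zero lookahead regret can lose a constant fraction of the reward.

Section 2 covers related work, and Sections 3 and 4 give the definitions. We treat the full horizon oracle in Section 5, the lookahead oracles in Section 6, and learning in Section 7. The proofs are in the supplementary material.

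## 2 Related Work

Planning with delay-dependent rewards has mostly been studied in the worst case. There is an approximation scheme for concave increasing recovery functions [8], and there are constant factor approximations for other monotone classes [4, 13, 16]. For bounded rewards without monotonicity, blocks of length $d$ give an additive loss of order $K/d$ [9]. The many-armed Bayesian limit has been studied for ordinary bandits, for example in [3]. We know of no earlier asymptotics for the optimal value, or the lookahead values, under the GP prior.

The closest result to ours is Proposition 1 of [14]. It compares the lookahead and full horizon oracles when $d$ is at least $z_{\max}$ plus the period of an optimal policy. We show that, under the prior, depth $1/\epsilon$ gives a fraction $1-\epsilon-o(1)$ of the optimum, and that this is essentially tight. In experiments, [12] found that a learned index policy can beat a heuristic implementation of a 20-step lookahead.

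Our upper bounds start from the Lagrangian relaxation of Whittle [18]. Our main lower bound is a version of the Rödl nibble [15]. It borrows the reweighting of surviving edges from [7] and the equalizing coin flips described in [11]. Nibbles with growing edge size appear in [1], and packings of arithmetic progressions with prescribed differences are studied in [2, 10]. We need an essentially arbitrary set of differences, progressions of logarithmic length, and an uncovered fraction of inverse logarithmic size, so we give a direct proof. For small $z_{\max}$, we use Croot's bound [5] on disjoint residue classes, which sharpens a theorem of Erdős and Szemerédi [6].

## 3 Problem Definition

There are $K$ arms. At round $t$, arm $j$ has a delay $Z_{j,t}\in\mathcal Z=\{0,\dots,z_{\max}\}$, and we write $N=|\mathcal Z|$. Playing arm $J_t$ earns $f_{J_t}(Z_{J_t,t})$. Its delay then becomes $0$, and every other delay $z$ becomes $\min\{z+1,z_{\max}\}$. All arms start *rested*, that is, $Z_{j,1}=z_{\max}$. A learner sees the reward with independent $\mathcal N(0,\sigma^2)$ noise.

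The $f_j$ are independent centered GPs with a common kernel $k$ satisfying $k(z,z)=1$. Some results use one of two further assumptions.

**(A)** There is a fixed $\rho\in[0,1)$ such that $k(z,z')\le\rho$ whenever $z\ne z'$.

**(B)** $k(z,z')=r(|z-z'|)$ for a fixed function $r$ with $r(h)\to0$ as $h\to\infty$.

Assumption (B) implies (A), since $r(h)=1$ would force $r(mh)=1$ for all $m$. It holds for squared exponential and Matérn kernels.

Limits are taken as $K\to\infty$. Implicit constants may depend on parameters declared fixed, and on $\sigma$, but not on $K$, $T$ or $z_{\max}$. Let $\bar\Phi$ be the standard Gaussian tail function. Define $u$ and $b(x)$ by
$$u=\sqrt{2\log K},\qquad \bar\Phi(b(x))=1/x .$$
When $|\log x|=o(\log K)$,
$$b(Kx)=b(K)+(1+o(1))\frac{\log x}{u},\qquad b(K)=(1+o(1))u. \tag{1}$$
Hence, finding a value to within $O(1/u)$ determines its worth up to a constant factor.

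## 4 Defining the Value of an Oracle

**Full Horizon Oracle.** Let $V_T^*$ be the largest total reward of a sequence of $T$ plays, and let $v^*=\lim_T V_T^*/T$. The state space is finite and the transitions are deterministic, so this limit exists and is attained by a periodic sequence.

**Best Constant Arm.** This earns $v_0=\max_jf_j(0)$ per round. By the usual estimate for Gaussian maxima, $\mathbb E[v_0]=b(K)+O(1/u)$.

**$d$-step Lookahead Oracle.** Time is cut into blocks of $d$ rounds. In each block, the oracle plays a sequence with the largest total reward from its current state, breaking ties in a fixed order. This is the behavior of a policy with zero $d$-step lookahead regret. As in [14], the *single play* oracle may use each arm once per block, and the *multiple play* oracle is unrestricted. Their long-run average rewards are $v_d^{s}$ and $v_d^{m}$. For $d=1$, both are the *instantaneous* oracle.

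## 5 The Full Horizon Oracle

We begin with a bound which needs neither (A) nor (B).

**Proposition 1.** *Uniformly over kernels, $z_{\max}$ and $T$,*
$$\mathbb E[V_T^*]/T\le b(K\log K)+O(1/u).$$
*In particular, $0\le\mathbb E[v^*-v_0]\le(1+o(1))\log\log K/\sqrt{2\log K}$.*

An arm can be played at delay $n-1$ in at most a fraction $1/n$ of the rounds. The $K$ values at this delay therefore count as $K/n$ ordinary arms, and the factor $\log K$ is a harmonic sum. This argument ignores collisions between arms. Whether they matter depends on $z_{\max}$.

### 5.1 Long Recovery Times

**Theorem 2.** *Assume (A) and $z_{\max}\ge K^a$ for a fixed $a>0$. Then*
$$\mathbb E[v^*]=b(K\log K)+O(1/u).$$
*In particular, $\mathbb E[v^*-v_0]=(1+o(1))\log\log K/\sqrt{2\log K}$.*

The difficulty is the precision required. Playing an arm one round away from its best delay can cost $\Theta(u)$, so we can only afford to mistime a fraction $O(1/\log K)$ of the plays. Given target periods $n_j$, call a play of arm $j$ *on time* if it comes exactly $n_j$ rounds after the previous play of $j$. The main step is the following deterministic statement.

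**Lemma 3.** *There is an absolute constant $C$ such that the following holds for all large integers $M$. Suppose some arms have integer periods $n_j\in[M,M^2]$ with $\sum_j1/n_j\ge1$, and no period occurs more than $\sqrt M$ times. Using these arms and one spare arm, there is a sequence of $M^3$ plays of which all but a fraction $C/\log M$ are on time.*

We fill the rounds with arithmetic progressions in many small random stages. When a fraction $y$ of the rounds is still free, we use progressions of length about $\log M/\log(e/y)$. These are short enough to fit among the free rounds. Each progression wastes its first play, so the wasted fraction is of order $\int_0^1\log(e/y)\,dy/\log M$.

### 5.2 Short Recovery Times

The harmonic sum suggests that the optimal policy is worth about $K\log z_{\max}$ arms for smaller $z_{\max}$ too. This is false.

**Theorem 4.** *Assume (A) and $z_{\max}\le\log K/\log\log K$. Then $\mathbb E[v^*]=b(K)+O(1/u)$.*

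Here, an arm needs so many consecutive on-time plays to repay one mistimed play that the profitable arms must occupy disjoint residue classes. The moduli of disjoint residue classes are too sparse to contribute a divergent harmonic sum.

## 6 The Lookahead Oracles

In this section we assume (B) and take $z_{\max}=\lfloor K^a\rfloor$ for a fixed $a>0$. Since $\mathbb E[v^*]=(1+o(1))u$, the coefficient of $u$ in each result is the fraction of the optimum that is earned. For fixed $d$, define the worst such fraction by
$$c_d^{s}=\inf_{a>0}\ \liminf_{K\to\infty}\frac{\mathbb E[v_d^{s}]}{\mathbb E[v^*]},$$
and define $c_d^m$ in the same way.

### 6.1 Single Play Lookahead

A single play oracle first uses an arm only if its rested reward is high. It therefore confines itself to about $z_{\max}$ arms, and never finds the arms which would be best to repeat.

**Theorem 5.** *Fix $d\ge1$. If $a<1/2$, then $\mathbb E[v_d^s]=(\sqrt{1-a}+o(1))u$. For every $a$, $\mathbb E[v_d^s]\ge(1/\sqrt2-o(1))u$. Consequently $c_d^s=1/\sqrt2$.*

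### 6.2 Multiple Play Lookahead

A multiple play oracle may accept a poor first reward in order to repeat an arm. It only does so if the block is long enough to recover the cost.

**Theorem 6.** *Fix $d\ge2$. If $a<2(d-1)/d^2$, then $\mathbb E[v_d^m]=(\sqrt{1-a}+o(1))u$. Moreover,*
$$\max\bigg\{\frac1{\sqrt2},\ \frac{\sqrt{(d-1)^2+1/2}}{d}\bigg\}\le c_d^m\le\frac{\sqrt{(d-1)^2+1}}{d}.$$
*In particular, $c_2^m=1/\sqrt2$ and $c_d^m=1-1/d+\Theta(1/d^2)$.*

For small $a$, looking ahead starts to improve the leading term at $d\approx2/a\approx2\log K/\log z_{\max}$. This depth does not involve the lengthscale, and it increases as $z_{\max}$ decreases. To be worth as many arms as the full horizon oracle, up to a constant factor, polynomial depth is necessary and sufficient.

**Theorem 7.** *Let $a<1$. If $d\ge K^\epsilon$ for a fixed $\epsilon>0$, then $\mathbb E[v^*-v_d^m]=O(1/u)$. If $d=K^{o(1)}$, then*
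$$\mathbb E[v_d^m]\le b\big(K(1+\log d)\big)+O(1/u),$$
*and so $u\,\mathbb E[v^*-v_d^m]\to\infty$.*

## 7 Learning Against the Full Horizon Oracle

The full horizon Bayesian regret is $\mathfrak R_T=\mathbb E[V_T^*-\sum_{t\le T}f_{J_t}(Z_{J_t,t})]$.

**Theorem 8.**

*(i) For $T\ge K\log^3K$, an algorithm which only estimates the values $f_j(0)$ has $\mathfrak R_T/T\le(1+o(1))\log\log K/u$, uniformly over kernels and $z_{\max}$.*

*(ii) Under the assumptions of Theorem 2, if $T\ge K^{1+\epsilon}$ for a fixed $\epsilon>0$, there is an algorithm with $\mathfrak R_T/T=O(1/u)$.*

For fixed $K$ these bounds are linear in $T$. Their use is that they give vanishing regret per round as $K$ grows, even when $T$ is far below the horizon $K|\mathcal Z|$ assumed in [14]. In the setting of Theorem 5 with $a<1/2$, the first algorithm earns a constant factor more per round than the long-run value of the instantaneous oracle, although that oracle knows every $f_j$.

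### 7.1 Practical Considerations

Our results are asymptotic, and we make no numerical claim for small $K$. They concern priors with constant mean and variance, which excludes the linear kernel. The upper bounds in Section 6 also use the rested start. Within this setting, the best constant arm should be included as a baseline. If scheduling is believed to matter greatly in an application with many arms, a centered stationary prior does not express that belief.

## 8 Conclusion

Under the GP prior, long recovery times multiply the effective number of arms by $\Theta(\log K)$, and short ones multiply it by a constant. Shallow lookahead can divide it by a power of $K$. We have not determined the worth of the optimal policy when $z_{\max}$ lies between the ranges of Theorems 2 and 4. The constant in $\Theta(K\log K)$ and the exact value of $c_d^m$ for $d\ge3$ also remain open.

## References

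[1] N. Alon, B. Bollobás, J. H. Kim and V. H. Vu. Economical covers with geometric applications. *Proc. London Math. Soc.*, 2003.

[2] N. Alon, M. Dębski, J. Grytczuk and J. Przybyło. Packing arithmetic progressions. arXiv:2603.02786, 2026.

[3] M. Bayati, N. Hamidi, R. Johari and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

[4] L. Cella and N. Cesa-Bianchi. Stochastic bandits with delay-dependent payoffs. *AISTATS*, 2020.

[5] E. S. Croot III. On non-intersecting arithmetic progressions. *Acta Arithmetica*, 2003. arXiv:math/0208236.

[6] P. Erdős and E. Szemerédi. On a problem of P. Erdős and S. Stein. *Acta Arithmetica*, 1968.

[7] K. Ford, B. Green, S. Konyagin, J. Maynard and T. Tao. Long gaps between primes. *J. Amer. Math. Soc.*, 2018.

[8] R. Kleinberg and N. Immorlica. Recharging bandits. *FOCS*, 2018.

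[9] P. Laforgue, G. Clerici, N. Cesa-Bianchi and R. Gilad-Bachrach. A last switch dependent analysis of satiation and seasonality in bandits. *AISTATS*, 2022.

[10] Y. Mao, Z. Wang, M. Wei and G. Yang. Solution to a conjecture of Alon, Dębski, Grytczuk and Przybyło on fixed-cardinality arithmetic progressions. arXiv:2607.06113, 2026.

[11] M. Molloy and B. Reed. *Graph Colouring and the Probabilistic Method*. Springer, 2002.

[12] K. Nakhleh, S. Ganji, P.-C. Hsieh, I-H. Hou and S. Shakkottai. NeurWIN: Neural Whittle index network for restless bandits via deep RL. *NeurIPS*, 2021.

[13] O. Papadigenopoulos, C. Caramanis and S. Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. *NeurIPS*, 2022.

[14] C. Pike-Burke and S. Grünewälder. Recovering bandits. *NeurIPS*, 2019.

[15] V. Rödl. On a packing and covering problem. *European J. Combin.*, 1985.

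[16] D. Simchi-Levi, Z. Zheng and F. Zhu. Offline planning and online learning under recovering rewards. arXiv:2106.14813, 2021.

[17] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.

[18] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 1988.

---

# Supplementary Material

## A Preliminaries

Let $g$ be a standard Gaussian. Its hazard rate at $\lambda>0$ lies in $[\lambda,\lambda+1/\lambda]$. This gives (1) and $\bar\Phi((\theta+o(1))u)=K^{-\theta^2+o(1)}$ for fixed $\theta\ge0$. It also gives $\bar\Phi(\lambda+s)\le e^{-\lambda s}\bar\Phi(\lambda)$ for $s\ge0$. Integrating, for $x\ge0$,
$$\mathbb E\big[(g-\lambda)\mathbb I\{g-\lambda>x/\lambda\}\big]\le(1+x)e^{-x}\frac{\bar\Phi(\lambda)}{\lambda},\qquad \mathbb E\big[((g-\lambda)^+)^2\big]\le\frac{2\bar\Phi(\lambda)}{\lambda^2}. \tag{2}$$

Let $X,Y$ be jointly Gaussian and standard, with correlation at most $\bar r\in[0,1)$. For $\lambda,\lambda'\ge1$,
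$$\mathbb P(X\ge\lambda,Y\ge\lambda)\le e^{-\lambda^2/(1+\bar r)},\qquad \mathbb E\big[(X-\lambda)^+\mathbb I\{Y\ge\lambda'\}\big]\le e^{-(1-\bar r)(\lambda^2+\lambda'^2)/2}. \tag{3}$$
The first is the tail bound for $X+Y$. For the second, bound the integrand by $e^{\lambda(X-\lambda)+\lambda'(Y-\lambda')}$.

Call an event *negligible* if it has probability $K^{-\Omega(1)}$. The maximum of $K^{O(1)}$ of the variables $|f_j(z)|$ has $L^2$ norm $O(u)$. By Cauchy–Schwarz, its expectation on a negligible event is $o(1/u)$. We use this to discard such events.

**Lemma 9.** *For any $\lambda$, a sequence of $T$ plays using only arms in a set $A$ earns at most*
$$T\lambda+\sum_{j\in A}(f_j(z_{\max})-\lambda)^++T\sum_{j\in A}\max_{z\in\mathcal Z}\frac{(f_j(z)-\lambda)^+}{z+1}.$$

*Proof:* Bound each reward $x$ by $\lambda+(x-\lambda)^+$. The first play of an arm has delay $z_{\max}$. A later play at delay $z$ ends a gap of at least $z+1$ rounds, and the gaps of one arm sum to at most $T$. $\square$

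## B Theoretical Results for the Full Horizon Oracle

### B.1 Proof of Proposition 1

Apply Lemma 9 with $\lambda=b(K\log K)$. By (2), $K\,\mathbb E(g-\lambda)^+\le1/(\lambda\log K)$. For $z+1\le K^4$, bound the maximum by a sum. Over the remaining $z$, bound it by the Euclidean norm, whose expectation is at most $(\sum_{n>K^4}n^{-2})^{1/2}\le K^{-2}$. Hence
$$\frac{\mathbb E[V_T^*]}T\le\lambda+\frac{2+4\log K}{\lambda\log K}+\frac1K=\lambda+O(1/u).$$
Dominated convergence gives the same bound for $\mathbb E[v^*]$. The last claim follows from (1). $\square$

### B.2 Proof of Lemma 3

Put $P=M^3$, $\delta=1/\log M$, $\xi=M^{-1/3}$ and $R=\lceil\delta^{-1}\log(1/\delta)\rceil$. There are $R$ stages, numbered $i=0,\dots,R-1$. Define
$$y_i=(1-\delta)^i,\qquad L_i=\Big\lfloor\frac{\log M}{10\log(e/y_i)}\Big\rfloor .$$
For large $M$, we have $\delta/2\le y_R\le\delta$, $\;2\le L_i\le(\log M)/10$ and $y_i^{-L_i}\le M^{1/10}$.

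Since $\sum_i\delta y_i\le1$, we can greedily choose disjoint groups of arms $G_i$ with
$$\delta y_i-1/M\le\sum_{j\in G_i}1/n_j\le\delta y_i .$$

**Candidates.** For each $j\in G_i$, cut $\{1,\dots,P\}$ into consecutive intervals of length $L_in_j$, discarding an incomplete last interval. Each interval, labelled by its arm, is a *window* of stage $i$. Its *candidates* are its $n_j$ residue classes modulo $n_j$. They carry the same label and have $L_i$ points each.

Give each candidate $e$ of arm $j$ the weight $\mu(e)=(1-\delta)/n_j$. Within stage $i$, for any window $I$ and points $t\ne t'$,
$$\sum_{e\text{ of }I}\mu(e)=1-\delta,\qquad\sum_{e\ni t}\mu(e)\le(1-\delta)\delta y_i,\qquad\sum_{e\ni t,t'}\mu(e)\le L_iM^{-1/2}. \tag{4}$$
For the last bound, the period must equal $|t-t'|/\ell$ for some $\ell<L_i$. This leaves at most $L_i\sqrt M$ arms, each with at most one candidate through $t$.

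**The random process.** We construct sets of free points $F_0\supseteq F_1\supseteq\cdots$, starting with $F_0=\{1,\dots,P\}$. For a candidate of stage $i$, let
$$w(e)=\mu(e)\,y_i^{-L_i}\,\mathbb I\{e\subseteq F_i\}.$$
Whatever $F_i$ is,
$$w(e)\le M^{-9/10},\qquad\sum_{e\ni t,t'}w(e)\le\kappa:=M^{-2/5}\log M. \tag{5}$$

A window is *overloaded* if its candidates have total $w$-weight above $1$. A point is *overloaded* if the candidates through it have total $w$-weight above $\delta$. Set $w'(e)=0$ if the window of $e$ or a point of $e$ is overloaded, and $w'(e)=w(e)$ otherwise.

Independently, each window selects at most one of its candidates, taking $e$ with probability $w'(e)$. Let $q_I(S)$ be the probability, given $F_i$, that the selection of window $I$ meets the set $S$. For every point $t$, we have $\sum_Iq_I(t)\le\delta$, so $\prod_I(1-q_I(t))\ge1-\delta$. Toss an independent coin for each $t\in F_i$, with success probability $(1-\delta)/\prod_I(1-q_I(t))$. Let $F_{i+1}$ consist of the points of $F_i$ which lie in no selected candidate and whose coin succeeds.

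**Step 1: small sets survive almost independently.** We claim that
$$\mathbb P(S\subseteq F_i)=(1+O(\xi))\,y_i^{|S|}\qquad\text{whenever }|S|\le\log M. \tag{6}$$
For $S\subseteq F_i$,
$$\mathbb P(S\subseteq F_{i+1}\mid F_i)=(1-\delta)^{|S|}\prod_I\frac{1-q_I(S)}{\prod_{t\in S}(1-q_I(t))}.$$
Let $Q_I=\sum_{t\in S}q_I(t)$. Then $Q_I\le M^{-9/10}\log M$ and $\sum_IQ_I\le\delta|S|\le1$.

In the factor for $I$, both numerator and denominator are at least $1/2$. By the Bonferroni inequalities, the denominator is within $Q_I^2$ of $1-Q_I$. The numerator is within
$$\sum_{\{t,t'\}\subseteq S}\ \sum_{e\text{ of }I,\ e\ni t,t'}w(e)$$
of $1-Q_I$. By (5), the logarithm of the product over $I$ is therefore $O(\kappa\log^2M)$ in absolute value, uniformly in $F_i$. Multiplying over at most $R\le\log^2M$ stages proves (6).

**Step 2: overloads are rare.** Fix a candidate $e$ of stage $i$ and condition on $e\subseteq F_i$. We handle its window and its points together.

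- For the window, let $\mathcal C$ be its set of candidates, $B=\emptyset$ and $\theta=1$.
- For a point $t\in e$, let $\mathcal C$ be the stage $i$ candidates through $t$, $B=\{t\}$ and $\theta=\delta$.

Two members of $\mathcal C$, possibly equal, *clash* if their intersection is larger than $B$. By (5), the members clashing with any given member have total $w$-weight at most $L_i\kappa\le\xi$.

Let $\mathcal C'$ be the members that do not clash with $e$, and put
$$X=\sum_{e'\in\mathcal C'}w(e'),\qquad m=y_i^{-|B|}\sum_{e'\in\mathcal C'}\mu(e').$$
By (4), $m\le(1-\delta)\theta$. Two non-clashing members have a union of size $2L_i-|B|$. Three pairwise non-clashing members have a union of size $3L_i-2|B|$. Applying (6) to these unions and to $e$, the conditional moments satisfy
$$\mathbb E[X]=(1+O(\xi))m,\qquad\mathbb E[X^2]\le(1+O(\xi))m^2+\xi\,\mathbb E[X],$$
where the last term accounts for clashing pairs. Thus $X$ has conditional variance $O(\xi)$.

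An overload requires $X>\theta-\xi\ge\mathbb E[X]+\delta^2/2$. By Chebyshev's inequality, this has conditional probability $O(\xi/\delta^4)$. We take a union bound over the window and the $L_i$ points, and then remove the conditioning using (6). This gives
$$\mathbb P(e\text{ is selected})=\mathbb E[w'(e)]=(1+O(\delta))\mu(e). \tag{7}$$

**Step 3: counting on-time plays.** Each arm discards at most $L_iM^2$ points, so the candidates of stage $i$ satisfy $\sum_eL_i\mu(e)=(1+O(\delta))\delta y_iP$. Call $(t,e)$ an *incidence* if $e$ is selected and $t\in e$. Since $\sum_{i<R}\delta y_i=1-y_R$, (7) shows that the expected number of incidences is $(1+O(\delta))P$.

Also, $\sum_i\delta y_i\log(e/y_i)\le\int_0^1\log(e/y)\,dy=2$. The expected number of selected candidates is therefore $O(P\sum_i\delta y_i/L_i)=O(\delta P)$.

Candidates selected in different stages are disjoint. Given $F_i$, the expected number of ordered pairs of distinct candidates selected in stage $i$ and containing $t$ is at most $\delta^2\mathbb I\{t\in F_i\}$, because windows select independently. Summing over $t$ and $i$, the expected number of incidences at multiply covered points is $O(\delta P)$.

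At each point covered exactly once, play the arm of the covering candidate. Elsewhere, play the spare arm. Inside one of its windows, an arm is only played on the selected candidate. An incidence $(t,e)$ therefore gives an on-time play unless $t$ is the first point of $e$, or $t$ or its predecessor in $e$ is multiply covered. The expected number of on-time plays is at least $(1-O(\delta))P$, and some outcome attains this. $\square$

### B.3 Proof of Theorem 2

The upper bound is Proposition 1. For the lower bound, fix any $0<\nu\le\min\{a/2,(1-\rho)/8\}$ and put
$$M=\lfloor K^\nu\rfloor,\qquad p=\frac6{K\log M},\qquad\lambda=b(1/p).$$
By (1), $\lambda=b(K\log K)-O(1/u)$.

Keep arm $K$ as the spare. For $j<K$, let $n_j$ be the least $n\in[M,M^2]$ with $f_j(n-1)\ge\lambda$, or $\infty$ if there is none. By (3), for every integer $n$ in this range,
$$p\ge\mathbb P(n_j=n)\ge p-M^2e^{-\lambda^2/(1+\rho)}\ge p-K^{-1-(1-\rho)/4+o(1)}\ge p/2.$$
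Thus $H=\sum_{j<K}1/n_j$ has mean at least $(K-1)(p/2)\log M\ge2$. Its terms are independent and at most $1/M$, so its variance is at most $\mathbb E[H]/M$. It follows that $\mathbb P(H<1)=O(1/M)$.

Since $Kp\le1$, the probability that some period occurs more than $\sqrt M$ times is at most $M^2/\lceil\sqrt M\rceil!$.

Let $\mathcal G$ be the event that the finite $n_j$ satisfy the hypotheses of Lemma 3, and that $|f_j(z)|\le3u$ for all $j$ and all $z\le\min\{K^2,z_{\max}\}$. Its complement is negligible. On $\mathcal G$, repeat the sequence of Lemma 3 forever. On-time plays earn at least $\lambda$. After the first repetition, every play has delay below $M^3\le K^2$. Hence
$$v^*\ge\lambda-\frac{C(\lambda+3u)}{\log M}=\lambda-O(1/u).$$
Outside $\mathcal G$, use $v^*\ge f_1(0)$. Taking expectations completes the proof. $\square$

### B.4 Proof of Theorem 4

We use the following theorem of Croot [5]: a family of pairwise disjoint residue classes with distinct moduli in $[2,x]$ has at most $x\exp\{-(1/6-o(1))\sqrt{\log x\log\log x}\}$ members. Consequently, there is an absolute constant $C_1$ such that the set $Q$ of moduli of any disjoint family satisfies
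$$|Q\cap[2^i,2^{i+1})|\le C_12^i/(i+1)^4\qquad\text{for all }i\ge0. \tag{8}$$

The lower bound in the theorem follows from $v^*\ge v_0$. For the upper bound, write $b=b(K)$ and fix $\eta\in(0,1)$ with $2(1-\eta)^2>1+\rho$. By (3), the probability that some arm has $f_j(z)\ge(1-\eta)b$ at two different delays is at most $KN^2e^{-(1-\eta)^2b^2/(1+\rho)}$. This is negligible, so assume that no arm does.

Take an optimal periodic sequence, extended in both directions. Call a reward minus $b$ its *excess*. Only arms with some $f_j(z)>b$ can contribute positive excess. For such an arm this $z$ is unique, and we put $n_j=z+1$ and $w_j=f_j(z)-b$. At every other delay its excess is at most $-\eta b$.

Let $X_n=\sum_j(f_j(n-1)-b)^+$ for $n\le N$, and $X_n=0$ for $n>N$. By (2) and independence of the arms,
$$\mathbb E[X_n]\le1/b,\qquad\mathbb E[X_n^2]\le3/b^2.$$

Arm $j$ contributes at most $w_j/n_j$ to the average excess. The arms with $n_j=N$ therefore contribute at most $X_N/N$, which has expectation $O(1/u)$.

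Next consider the arms with $w_j>\eta b/N$. Put $x=\eta b^2/N$, which is at least $\eta\log\log K$ for large $K$. By (2), their expected contribution is at most $(1+\log N)(1+x)e^{-x}/b=o(1/u)$.

For each remaining arm, split its plays into *runs*, that is, maximal strings of successive plays spaced exactly $n_j$ apart. By periodicity, either all runs are finite or there is one two-sided infinite run. Call the arm *steady at $t$* if $[t,t+Nn_j]$ lies within the span of one run.

Since $n_j<N$, the first play of a finite run has a delay other than $n_j-1$. A run of $\ell$ plays thus has total excess at most
$$(\ell-1)w_j-\eta b\le(\ell-1-N)w_j,$$
and it makes the arm steady in at least $(\ell-1-N)^+n_j$ rounds. So the arm contributes at most $w_j/n_j$ times the fraction of rounds in which it is steady. The same holds for an infinite run.

Suppose $j$ and $j'$ are both steady at $t$. Each is played at every point of its residue class in $[t,t+N\min\{n_j,n_{j'}\}]$. This interval contains at least $n_jn_{j'}$ integers, so the two classes are disjoint. Hence the set $Q_t$ of periods of the arms steady at $t$ satisfies (8). By Cauchy–Schwarz,
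$$\sum_{j\text{ steady at }t}\frac{w_j}{n_j}\le\sum_{n\in Q_t}\frac{X_n}n\le\sum_{i\ge0}\frac{\sqrt{C_1}}{(i+1)^2}\bigg(2^{-i}\sum_{2^i\le n<2^{i+1}}X_n^2\bigg)^{1/2}.$$
The right side does not depend on $t$ and has expectation $O(1/b)$. Adding the three contributions gives $\mathbb E[v^*]\le b+O(1/u)$. $\square$

## C Theoretical Results for the Lookahead Oracles

Throughout this section, (B) holds and $z_{\max}=\lfloor K^a\rfloor$. Let $\bar f=\max_{j,z}|f_j(z)|$, which has $L^2$ norm $O(u)$. We write $v_d$ for the value of either oracle.

### C.1 The Arms Used by the Oracle

In this subsection, $a<1$ and $d=K^{o(1)}$. Put
$$\lambda_0=b\Big(\frac K{2(N+d)}\Big)=(\sqrt{1-a}+o(1))u.$$

**Lemma 10.** *Outside a negligible event, every block earns at least $d\lambda_0$. Moreover, if an arm is played $m$ times in the first block that uses it, those plays earn at least $m\lambda_0$ in total.*

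*Proof:* The number of arms with $f_j(z_{\max})\ge\lambda_0$ is binomial with mean $2(N+d)$. It is at least $N+d$ outside a negligible event. At most $N-1$ arms have delay below $z_{\max}$ at any time. So at the start of each block, at least $d+1$ arms are rested and have rested reward at least $\lambda_0$. This proves the first claim.

A block which plays one arm $m$ times uses at most $d-m+1$ arms, and leaves at least $m$ of these rested arms unused. Substituting them for the $m$ plays is allowed for either oracle, and changes no other reward in the block. Optimality of the block proves the second claim. $\square$

**Lemma 11.** *Let $D\subseteq\mathcal Z$ be deterministic. Suppose that, outside a negligible event, the oracle only plays arms with $\max_{z\in D}f_j(z)\ge\lambda_0$. Fix $\bar r\in(0,1)$ and $h\ge1$ such that $r(h')\le\bar r$ for all $h'\ge h$. Then for $\lambda\ge1$,*
$$\mathbb E[v_d]\le\lambda+\frac{K\bar\Phi(\lambda)}\lambda\sum_{z:\,\mathrm{dist}(z,D)<h}\frac1{z+1}+K|D|(1+\log N)\,e^{-(1-\bar r)(\lambda^2+\lambda_0^2)/2}+o(1/u).$$

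*Proof:* Divide the bound of Lemma 9 by $T$, let $T\to\infty$, and replace the maximum by a sum. If $\mathrm{dist}(z,D)<h$, drop the restriction on the arm and use (2). For the other $z$, bound the indicator of the restriction by $\sum_{z'\in D}\mathbb I\{f_j(z')\ge\lambda_0\}$ and use (3). $\square$

### C.2 The Arms Available to the Oracle

The states visited by the oracle depend on the $f_j$, so the current rewards cannot be treated as fresh Gaussians. We therefore prove a statement that holds for all trajectories at once.

**Lemma 12.** *Fix $d\ge1$, $a>0$, $\alpha>0$ and $\beta\ge0$ with $2\alpha^2+\beta^2<1$. Then*
$$\mathbb E[v_d]\ge(\alpha-o(1))u,\qquad\mathbb E[v_d^m]\ge\Big(\frac{\alpha+(d-1)\beta}d-o(1)\Big)u.$$

*Proof:* Fix a small $\epsilon>0$. Choose $\alpha'>\alpha$ and $\omega$ with $\alpha'^2<\omega<1-\alpha^2-\beta^2$, and let $W=d\lceil K^\omega\rceil$. Say that arm $j$ *covers* a set $U\subseteq\{0,\dots,W-1\}$ if $f_j(0)\ge\beta u$ and
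$$\max_{s\in U}f_j(\min\{z+s,z_{\max}\})\ge\alpha u\quad\text{for every }z\in\mathcal Z .$$

Fix $U$ with $|U|\ge\epsilon W$. Choose $\bar r>0$ so small that $\sqrt{1-\bar r}\,\alpha'-\alpha\ge\sqrt{(a+2)\bar r}$, and choose $h$ as in Lemma 11. The set $U$ has $n\ge\epsilon W/h$ points at mutual distance at least $h$.

Slepian's inequality [17] states that, for centered Gaussian vectors with unit variances, increasing the correlations makes the maximum stochastically smaller. So when $z+\max U\le z_{\max}$, the variable $\max_{s\in U}f_j(z+s)$ stochastically dominates
$$\sqrt{\bar r}\,g_0+\sqrt{1-\bar r}\,\max_{1\le i\le n}g_i,$$
where the $g_i$ are independent standard Gaussians. For this to be below $\alpha u$, we need $\max_{i\ge1}g_i<\alpha'u$ or $g_0<-\sqrt{a+2}\,u$. These events have probabilities at most $\exp(-K^{\Omega(1)})$ and $K^{-a-2}$. The probability that any such $z$ fails is therefore $O(K^{-2})$.

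All other $z$ succeed if $f_j(z_{\max})\ge\alpha u$. Given any value of $f_j(0)$ in $[\beta u,\beta u+1]$, the variable $f_j(z_{\max})$ is Gaussian with mean $o(u)$ and variance $1-o(1)$. Hence arm $j$ covers $U$ with probability at least
$$K^{-\alpha^2-\beta^2-o(1)}-O(K^{-2}).$$

Split the arms into $d$ fixed groups of size at least $\lfloor K/d\rfloor$. In each group, the number of arms covering $U$ is binomial with mean at least $WK^{\Omega(1)}$. By the Chernoff bound, it exceeds $W$ except with probability $\exp(-WK^{\Omega(1)})$. There are at most $2^W$ sets $U$. So, outside a negligible event, every $U$ with $|U|\ge\epsilon W$ is covered by more than $W$ arms of every group.

Now take $W$ consecutive rounds made up of whole blocks, and index them by $0,\dots,W-1$. Call an arm *idle* if the oracle does not play it in these rounds. For one group, let $U$ be the set of rounds in which no idle arm of the group has both $f_j(0)\ge\beta u$ and current reward at least $\alpha u$. If $|U|\ge\epsilon W$, some idle arm of the group covers $U$, since at most $W$ arms are played. This contradicts the definition of $U$.

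Thus all but a fraction $d^2\epsilon$ of the blocks avoid these exceptional sets for all $d$ groups. In such a block, the oracle could play a suitable idle arm of group $i$ in position $i$, for each $i$, and earn at least $d\alpha u$. The multiple play oracle could also play one idle arm $d$ times and earn at least $(\alpha+(d-1)\beta)u$. Every other block earns at least $-d\bar f$. We take expectations, let $K\to\infty$, and then let $\epsilon\to0$. $\square$

### C.3 Proof of Theorem 5

Let $a<1/2$. Lemma 10 gives $\mathbb E[v_d^s]\ge(\sqrt{1-a}-o(1))u$. Its second claim, with $m=1$, shows that Lemma 11 applies with $D=\{z_{\max}\}$.

Take $\lambda=(\sqrt{1-a}+\epsilon)u$ for a fixed $\epsilon>0$. Then $K\bar\Phi(\lambda)\le K^{a-\epsilon^2}$, while the sum over $z$ is $O(K^{-a})$. The exponential term is at most $K^{1-2(1-a)(1-\bar r)+o(1)}$, which tends to zero for small $\bar r$. Hence $\mathbb E[v_d^s]\le\lambda+o(1)$, and $\epsilon$ was arbitrary.

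For general $a$, apply Lemma 12 with $\beta=0$ and $\alpha\uparrow1/\sqrt2$. Letting $a\uparrow1/2$ in the first claim then shows that $c_d^s=1/\sqrt2$. $\square$

### C.4 Proof of Theorem 6

Let $a<2(d-1)/d^2$, which implies $a<1/2$. Suppose an arm is played $m\ge2$ times in the first block that uses it. The first play has delay $z_{\max}$, and the others have delays at most $d-2$. By Lemma 10, some $z\le d-2$ satisfies
$$f_j(z_{\max})+(m-1)f_j(z)\ge m\lambda_0 . \tag{9}$$
For fixed $j$, $m$ and $z$, the left side divided by $m$ is a centered Gaussian with variance
$$1-\frac{2(m-1)}{m^2}+o(1)\le1-\frac{2(d-1)}{d^2}+o(1).$$
This is below $1-a$ by a positive constant, so (9) has probability $K^{-1-\Omega(1)}$. By a union bound, outside a negligible event, every arm that is used has $m=1$. Lemma 11 then applies with $D=\{z_{\max}\}$, and the argument of Section C.3 gives $\mathbb E[v_d^m]=(\sqrt{1-a}+o(1))u$.

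Letting $a\uparrow2(d-1)/d^2$ gives the upper bound on $c_d^m$. The lower bounds follow from Lemma 12. Indeed, subject to $2\alpha^2+\beta^2<1$, the supremum of $\alpha$ is $1/\sqrt2$ and that of $\alpha+(d-1)\beta$ is $\sqrt{1/2+(d-1)^2}$. $\square$

### C.5 Proof of Theorem 7

Suppose $d\ge K^\epsilon$, and use the construction of Section B.3 with $\nu\le\epsilon/4$. On $\mathcal G$, the oracle could fill any block with repetitions of the sequence of Lemma 3. Hence
$$v_d^m\ge\lambda-\Big(\frac C{\log M}+\frac{M^3}d\Big)(\lambda+\bar f).$$
This gives $\mathbb E[v_d^m]\ge b(K\log K)-O(1/u)$, and Proposition 1 proves the first claim.

Now suppose $d=K^{o(1)}$. By Lemma 10, every arm that is used earns at least $\lambda_0$ on some play in its first block. So Lemma 11 applies with $D=\{0,\dots,d-1\}\cup\{z_{\max}\}$.

Take $\lambda=b(K(1+\log d))$. The sum over $z$ is $O(1+\log d)$, so its term is $O(1/u)$. The exponential term is $K^{1-(1-\bar r)(2-a)+o(1)}$, which is $o(1/u)$ for small $\bar r$ because $a<1$. This proves the stated bound. Since $1+\log d=o(\log K)$, the last claim follows from (1) and Theorem 2. $\square$

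## D Regret Bounds Against the Full Horizon Oracle

*Proof of Theorem 8.* Both algorithms begin with a deterministic exploration phase of $O(T/\log K)$ rounds. This phase has expected reward zero, so it costs $O(T/u)$ relative to the bound of Proposition 1.

(i) Let $m=\lceil\log K\rceil$. Play each arm $m+1$ times in a row and average its last $m$ observations, all of which are at delay $0$. Then always play the arm $J$ with the largest average. By Gaussian conditioning,
$$\mathbb E[f_J(0)]=(1+\sigma^2/m)^{-1/2}\,\mathbb E[v_0]=b(K)+O(1/u).$$
The first play after exploration has delay at most $K^2$ and costs $O(u)$ in expectation. Proposition 1 and (1) give the result.

(ii) Use $M$, $\lambda$ and $\mathcal G$ from Section B.3, with $\nu\le\epsilon/5$. Let $m=\lceil\log^3K\rceil$. For each arm $j$ and each integer $n\in[M,M^2]$, play $j$ a total of $m+1$ times at spacing $n$, with another arm in between. Estimate $f_j(n-1)$ by the average of the last $m$ observations. This takes at most $KM^4(m+1)$ rounds, which is $o(\min\{T/\log K,K^2\})$. Outside a negligible event, all estimates have error at most $1/u$.

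Next, choose any arms $j<K$ and periods $n_j$ which satisfy the hypotheses of Lemma 3 and whose estimates are all at least $\lambda-1/u$. Repeat the resulting sequence, with arm $K$ as the spare. If there is no such choice, always play arm $1$. In either case, every remaining play has delay at most $K^2$, so negligible events can be discarded.

On $\mathcal G$, with accurate estimates, a choice exists. Its on-time plays earn at least $\lambda-2/u$, and its other plays earn at least $-3u$. Each complete repetition therefore earns at least $b(K\log K)-O(1/u)$ per round. An incomplete last repetition costs $O(uM^3)=o(T/u)$. Proposition 1 completes the proof. $\square$
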